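# A DARMOIS–SKITOVICH THEOREM FOR SQUARE LEAKY-TANH NETWORKS WITH ARBITRARY INVERTIBLE WEIGHTS AND DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear blind source separation rests on Comon's theorem: if at most one source is Gaussian, independent outputs are separated outputs. Theis and Lang raised the corresponding uniqueness problem for mixtures produced by layered neural networks.

We solve it for square networks with leaky-tanh activations and sources with continuous densities. The invertible weight matrices, the biases, the leak parameters and the depths of the mixing and demixing networks are arbitrary. No genericity assumption and no auxiliary variable is used. Independence implies separation for all such networks if and only if no two sources are "Gaussian of the same order", an explicit condition that forces analytic densities with Gaussian tails. In the remaining cases the only further ambiguity is an orthogonal transformation of the Gaussianized sources.

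If at most one source is Gaussian and the first weight matrix has no isolated entry, the law of the mixture also determines the minimal depth and, at that depth, all parameters up to the obvious symmetries. Consequences are drawn for the maximum entropy method with matched output nonlinearities.

## 1. INTRODUCTION

Blind source separation (BSS) asks for independent signals when only an unknown mixture of them is observed. Independent component analysis (ICA) looks for a transformation of the mixture with independent outputs. It does so by minimizing their mutual information (MMI) [1] or by maximizing the entropy of the squashed outputs (ME) [2], [3]. Both methods presuppose that independent outputs are the sources. For linear mixtures with at most one Gaussian source, Comon [1] deduced this from the Darmois–Skitovich theorem [4]. For unrestricted nonlinear mixtures it is false [5].

Theis and Lang [6] compared ME and MMI for mixtures generated by layered networks. Lacking a counterpart of Comon's theorem, they could only discuss those MMI solutions that arise by rescaling and permuting the true weights. They left the other solutions, and with them the uniqueness problem for layered networks, for later study.

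Uniqueness is now known in several nonlinear settings. Post-nonlinear mixtures allow unknown activations, but only one nonlinear layer [7], [8]. General mixtures can be identified when auxiliary variables are observed [9], [10]. Without such variables there are results for conformal maps [11], for sparse Jacobians [12], and for piecewise affine maps of Gaussian mixtures [13]. Recently Manring and Huang [14] treated analytic mixing functions when the source densities have kinks. These results do not cover a smooth deep network with dense weights and smooth sources. The reconstruction theorems of Fefferman [15] and of Vlačić and Bölcskei [16] do concern deep networks, but they require the input-output map, which is not available in BSS.

In this paper we prove the missing theorem for square networks with the leaky hyperbolic tangent, an activation that is used to generate nonlinear test mixtures [17]. It holds for all invertible weights and all depths, for sources with continuous densities, and its condition on the sources is necessary and sufficient.

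The proof shows first that distinct neurons are algebraically independent. It then shows that a neuron used by only one of two independent representations of a mixture cannot be compensated by the unknown source densities. Such a neuron can be removed, if necessary after a rotation of Gaussian variables. We borrow Ax's theorem on exponentials [18], Abel's elimination method from web geometry [19], and Rosenlicht's observation that certain first order differential equations have no rational first integrals [20], see also [21]. The use of complex poles of the activation is familiar from [15].

## 2. THE MODEL

An **activation** is a function
$$\sigma_\beta(u)=u+\beta\tanh u,\qquad \beta>-1,\quad \beta\neq0 .$$
It is an odd, increasing, analytic diffeomorphism of $\mathbb R$. Up to affine changes of variables, this family contains $\tanh u+\alpha u$ and $(1+e^{-u})^{-1}+\alpha u$ for all $\alpha>0$.

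A **network** of **depth** $n\ge0$ is a map
$$\mu=A^{(n)}\circ h^{(n)}\circ\dots\circ A^{(1)}\circ h^{(1)}\circ A^{(0)}:\mathbb R^N\to\mathbb R^N ,$$
where the $A^{(\nu)}$ are invertible affine maps and each $h^{(\nu)}$ is a cartesian product of $N$ activations. Every neuron may have its own $\beta$. For $N=1$ we speak of a **scalar network**. The square model of [6] has this form with $A^{(0)}=\mathrm{id}$ and without biases.

A random vector is called **independent** if its components are. Throughout, the **source vector** $S$ is independent and each $S_i$ has a continuous density on $\mathbb R$, which may vanish in places. The **mixed vector** is $X=\mu(S)$.

A candidate for demixing is the inverse of a second network $\mu'$, of any depth $n'$. Its output is $S':=\mu'^{-1}(X)$. The mutual information $I(S')$ vanishes for $\mu'=\mu$, so the global minima of MMI are exactly the networks for which $S'$ is independent. We call them **MMI solutions**. The network $\mu'$ is **separating** if $\mu'^{-1}\circ\mu$ is a product of $N$ functions of one variable followed by a permutation.

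The **normal score** of a random variable with a density is obtained by applying its distribution function and then the standard Gaussian quantile function. We write $\gamma(S)$ for the vector of normal scores of the components of $S$. A strictly monotone transformation changes a normal score at most by its sign.

## 3. THE MAIN THEOREM

A network can transform two sources separately and rotate them once they have become Gaussian. The following notion describes when this is possible.

**Definition 3.1.** *A random variable $U$ is* **Gaussian of order** *$k\in\mathbb Z$ if there are scalar networks $\varphi,\psi$ with $\operatorname{depth}\psi-\operatorname{depth}\varphi=k$ such that $\psi^{-1}(\varphi(U))$ is Gaussian.*

The map $\psi^{-1}\circ\varphi$ is an analytic diffeomorphism that differs from an affine map by a bounded function. Hence such a variable has a positive analytic density and stays within a bounded distance of a Gaussian variable. Laplace, logistic and Student variables, and all bounded variables, are not Gaussian of any order.

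**Theorem 3.2.** *Let $S$ be independent with continuous densities.*

*(a) For every network $\mu$ and every MMI solution $\mu'$ there is an orthogonal matrix $R$ with $\gamma(S')=R\,\gamma(S)$ almost surely. Each source that is not Gaussian of any order is a strictly monotone function of one component of $S'$.*

*(b) The following are equivalent:*

* *For every network $\mu$, every MMI solution $\mu'$ is separating.*
* *No two sources are Gaussian of the same order.*

The parameters can be identified as well. Call an entry of a matrix **isolated** if it is the only nonzero entry both of its row and of its column.

**Theorem 3.3.** *Let $S$ be independent with continuous densities and at most one Gaussian component. Assume that the matrix of $A^{(0)}$ has no isolated entry. Then every MMI solution has depth $n'\ge n$. If $n'=n$, then*
$$A'^{(\nu)}=P_{\nu+1}A^{(\nu)}P_\nu^{-1}\quad(0\le\nu\le n),\qquad h'^{(\nu)}=P_\nu h^{(\nu)}P_\nu^{-1}\quad(1\le\nu\le n).$$
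*Here $P_1,\dots,P_n$ are signed permutations, $P_{n+1}=\mathrm{id}$, and $P_0$ consists of a permutation, a scaling and a translation.*

Under these assumptions there are thus no MMI solutions of the true depth beyond rescaled and permuted ones as considered in [6], and the inner scalings are only signs.

## 4. PROOF OF THE MAIN THEOREM

We need two linear facts.

**(L1)** *Let the random vectors $U$ and $V$ be independent of each other, and let $V$ have a density. If $U+MV$ is also independent of $V$, then $M=0$.*

Indeed, the law of $U+Mv$ is then the same for almost all values $v$ of $V$. No probability law is invariant under a nonzero translation, so $MV$ is almost surely constant.

**(L2)** *Let each of $U$ and $MU+c$ have independent components with densities, with $M$ invertible. Up to the order of rows and columns, $M$ is the direct sum of a diagonal block acting on the non-Gaussian components and a block acting on the Gaussian ones. The second block is orthogonal if the variables on both sides are standardized.*

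By the Darmois–Skitovich theorem [4], a component occurring in two independent linear forms is Gaussian. So each non-Gaussian column has exactly one nonzero entry, and these entries lie in distinct rows. The other rows form an invertible transformation of the Gaussian components. By (L1), the Gaussian components do not occur in the former rows.

Since neurons will be removed one at a time, we allow outputs to leave a demixing network early. A **cascade** is given by integers $N=N_0\ge N_1\ge\dots\ge N_n\ge N_{n+1}=0$, invertible affine maps $B^l$ of $\mathbb R^{N_l}$, and products $h^l$ of $N_l$ activations. It defines analytic functions of $x\in\mathbb R^N$ by
$$u^0=x,\qquad B^lu^l=(y^{l+1},s^l),\qquad h^{l+1}(u^{l+1})=y^{l+1},$$
where $y^{l+1}$ has $N_{l+1}$ components.

For $l\geq1$, the components of $u^l$ are the **neurons** of **level** $l$, and those of $y^l$ are their **inputs**. The components of $s^l$ are the **outputs** of level $l$. Each tuple $(s^0,\dots,s^{l-1},u^l)$ is an analytic diffeomorphism of $\mathbb R^N$, and so is $s=(s^0,\dots,s^n)$. The inverse of a network of depth $n$ is a cascade with all outputs at level $n$.

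A cascade is **independent** if $s(X)$ is. The density $\rho$ of $s(X)$ is continuous. In the independent case the identity
$$\rho(s)\rho(z)^{N-1}=\prod_i\rho(z_1,\dots,z_{i-1},s_i,z_{i+1},\dots,z_N)$$
holds almost everywhere, hence everywhere. So $\rho$ is everywhere the product of continuous marginal densities.

Now fix two cascades. Two neurons are **equivalent** if they agree up to sign as functions of $x$. A neuron is **common** if it is equivalent to a neuron of the other cascade. It is **terminal** if it has coefficient zero in all inputs of the next level of its own cascade.

**Lemma 4.1.** *For any two cascades the following holds.*

*(i) If $u_1,u_2,\dots$ represent the equivalence classes of neurons, then the functions $\tanh u_k$ are algebraically independent over $\mathbb C(x_1,\dots,x_N)$.*

*(ii) Different neurons of one cascade are inequivalent. Equivalent neurons have the same level, the same $\beta$ and, up to sign, the same input. Every neuron occurring in the input of a common neuron is common.*

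**Lemma 4.2.** *Let both cascades be independent. Let $u$ be a terminal neuron of level $l$ that is not common. Write the outputs of level $l$ of its cascade as $s_i=\lambda_iu+\ell_i$, with $\ell_i$ affine in the other neurons of that level, and put*
$$\mathcal I=\{i:\ \lambda_i\neq0\text{ and }\ell_i\text{ is not constant}\}.$$
*Then $s_i(X)$ is Gaussian for every $i\in\mathcal I$, and $\sum_{i\in\mathcal I}\lambda_i\ell_i/\operatorname{Var}s_i(X)$ is constant.*

The lemmas are proved in sections 7 and 8. We apply them to the independent cascades $\mu^{-1}$ and $\mu'^{-1}$.

*Removing a neuron.* Suppose that some neuron is not common, and take such a neuron $u$ of maximal level $l$. It is terminal by Lemma 4.1(ii).

If $\mathcal I\ne\emptyset$, standardize the Gaussian outputs $s_i$, $i\in\mathcal I$. Then $\sum_{\mathcal I}\lambda_i\ell_i$ is constant. Apply to these outputs an orthogonal matrix whose first row is proportional to $(\lambda_i)_{i\in\mathcal I}$. This preserves independence. The first new output is an affine function of $u$, and the others do not contain $u$. So we may assume $\mathcal I=\emptyset$.

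Since $B^l$ is invertible, exactly one component of $B^lu^l$ now contains $u$, and it is an output $\lambda u+c$. Delete this output and the neuron $u$, and declare the input $\sigma_\beta(u)$ an output of level $l-1$. The result is an independent cascade whose other neurons are unchanged. After finitely many removals, all neurons of both cascades are common.

*Cascades with the same neurons.* By Lemma 4.1(ii), $u'^l$ and $y'^{l+1}$ are now signed permutations of $u^l$ and $y^{l+1}$. Therefore
$$s'^l=Ms^l+M'y^{l+1}+c .$$
In either cascade, $y^{l+1}$ is a function of the outputs of levels above $l$. So $y^{l+1}(X)$ is independent of $s^l(X)$ and also of $s'^l(X)$. By (L1), $M'=0$, and then $M$ is invertible.

*Proof of Theorem 3.2.* We have connected $S$ to $S'$ by a finite chain of independent vectors whose components carry levels. The chain has three kinds of steps:

1. an invertible affine map among the components of one level;
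2. the replacement of a component $U$ of level $l$ by $\sigma_\beta(aU+b)$, of level $l-1$;
3. the reverse of step 2.

All steps of kind 2 come from the first cascade and precede all steps of kind 3. By (L2), each step acts orthogonally on the normal scores. This gives $R$.

Follow a source $S_i$ along the chain. Until it is mixed with another component, it has the form $\psi^{-1}(\varphi(S_i))$ with $\operatorname{depth}\psi-\operatorname{depth}\varphi=l-n$, where $l$ is its current level. By (L2), only Gaussian components can be mixed. This proves (a).

If any step mixes components, the first such step involves two Gaussian components of one level $l$. Then two sources are Gaussian of order $l-n$. If no step does, $\mu'$ is separating, because all steps are identities between functions on $\mathbb R^N$.

Conversely, let $\varphi_i(S_i)=\psi_i(Z_i)$ for $i=1,2$, with standard Gaussian $Z_i$ and $\operatorname{depth}\psi_i-\operatorname{depth}\varphi_i=k$. After composing both sides with further activations, $\varphi_1$ and $\varphi_2$ have the same depth $n$. For $i>2$ choose any scalar networks $\varphi_i,\psi_i$ of depths $n$ and $n+k$. Let $R$ rotate the first two coordinates by $\pi/4$, and put
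$$\mu=\varphi_1\times\dots\times\varphi_N,\qquad \mu'=(\psi_1\times\dots\times\psi_N)\circ R^{-1}.$$
Then $\mu'$ is an MMI solution that is not separating. This proves (b). ∎

*Proof of Theorem 3.3.* For $n=0$ use (L2). For $n\ge1$, the neurons of level $n$ of $\mu^{-1}$ are terminal. Suppose one of them is not common, and apply Lemma 4.2. If $\mathcal I\neq\emptyset$, a sum of nonconstant functions $\ell_i$ with nonzero coefficients is constant. Then $|\mathcal I|\ge2$, and two sources are Gaussian. If $\mathcal I=\emptyset$, the matrix of $B^n=(A^{(0)})^{-1}$ has an isolated entry, and so has that of $A^{(0)}$. Both cases are excluded.

So all neurons of level $n$ are common. Each neuron of a lower level occurs in some input of the next level, so it is common too. Hence $n'\ge n$. If $n'=n$, Lemma 4.1(ii) gives $P_1,\dots,P_n$ and shows that $S'$ is an affine function of $S$. Now (L2) gives $P_0$. ∎

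## 5. GENERALIZATIONS

The theorems carry over to ME. Here one maximizes the entropy $H(g(S'))$, where $g=g_1\times\dots\times g_N$ is the output nonlinearity.

**Corollary 5.1.** *Let the source densities be continuous and positive, and let $g_i$ be the distribution function of $S_i$.*

*(a) If no two sources are Gaussian of the same order, every global maximizer of $H(g(S'))$ among networks of all depths is separating.*

*(b) Under the assumptions of Theorem 3.3, there are only finitely many maximizing parameter vectors of depth $n$. Each is separating and is a strict local maximum.*

*Proof.* The entropy $H(g(S'))$ is minus the Kullback–Leibler divergence of the law of $S'$ from that of $S$. Its maximum is $0$. It is attained exactly when the two laws agree, and then $S'$ is independent. So (a) follows from Theorem 3.2. In (b), the map $P_0$ must preserve the law of $S$. At most two affine maps of $\mathbb R$ carry one given density into another, so finitely many choices remain. A point of a finite set of global maximizers is a strict local maximum. ∎

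Approximate MMI solutions can be treated when the parameters stay in a compact set of networks of fixed depth. Convergence of the parameters implies weak convergence of the law of $S'$, and mutual information is weakly lower semicontinuous. So if $I(S')\to0$ along a sequence, every limit point is an MMI solution and the theorems apply to it.

Finally, the last affine maps of $\mu$ and $\mu'$ may be injective maps into $\mathbb R^m$ with $m>N$. If both networks generate the law of $X$ from independent vectors, then both images equal the affine hull of the support of $X$. Choosing coordinates on this hull leads back to the square case.

## 6. CONCLUSION

For square leaky-tanh networks and continuous source densities, Gaussian rotations are the only obstruction to separation by independence, as in the linear case. This holds at every depth and also for sparse, symmetric or otherwise special invertible weights.

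The results concern global optima, and for ME only matched output nonlinearities. They do not cover discontinuous densities such as the uniform one, hidden layers wider than $N$, or other activations such as the plain hyperbolic tangent. It would be interesting to know for which activations Lemma 4.2 remains true.

## 7. APPENDIX: PROOF OF LEMMA 4.1

We use the following case of Ax's theorem [18, Theorem 3]. *Let $z_1,\dots,z_m$ be complex-valued analytic functions on $\mathbb R^N$ such that no nontrivial rational linear combination of them is constant. Then $\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m+\operatorname{rank}(\partial z_k/\partial x_j)$ over $\mathbb C$.*

(i) List the neurons of both cascades by increasing level and keep the first member of each class. Call these $u_1,u_2,\dots$, and put $t_k=\tanh u_k$. The input $u_k+\beta_kt_k$ is an affine function of $x,u_1,\dots,u_{k-1}$. Hence, for every $m$,
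$$\operatorname{span}(1,x,u_1,\dots,u_m)=\operatorname{span}(1,x,t_1,\dots,t_m).\tag{1}$$
Assume inductively that $t_1,\dots,t_{m-1}$ are algebraically independent over $\mathbb C(x)$.

Suppose that a nontrivial rational combination of $u_1,\dots,u_m$ is constant. By (1) it involves $u_m$, so $d\,u_m=\sum_{k<m}d_ku_k+c$ with integers $d>0$ and $d_k$. Then $u_m$, and hence $t_m$, is a polynomial of degree one in the algebraically independent elements $x,t_1,\dots,t_{m-1}$. Exponentiating gives
$$\Big(\frac{1+t_m}{1-t_m}\Big)^{d}=e^{2c}\prod_{k<m}\Big(\frac{1+t_k}{1-t_k}\Big)^{d_k}.$$
The left side has exactly two distinct prime factors. By unique factorization exactly one $d_k$ is nonzero, and
$$1+t_m=c_1(1\pm t_k),\qquad 1-t_m=c_2(1\mp t_k)$$
with constants $c_1,c_2$. Adding these equations gives $c_1=c_2=1$. So $u_m=\pm u_k$, a contradiction.

Separating real and imaginary parts, we conclude that Ax's theorem applies to $\mathrm ix_1,\dots,\mathrm ix_N,2u_1,\dots,2u_m$. It gives transcendence degree at least $2N+m$. By (1), the field in question is generated by the $2N+m$ elements $x_j$, $e^{\mathrm ix_j}$, $t_k$. So these are algebraically independent, and the induction is complete.

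(ii) By (i) and (1), the functions $1$, $x_j$, $u_k$ are linearly independent. We calculate modulo constants. Let $V_l$ be spanned by the components of $u^l$ and $u'^l$.

Let $u,\tilde u$ be equivalent neurons of levels $l\ge m$, with inputs $y,\tilde y$ and parameters $\beta,\tilde\beta$. Since activations are odd, we may assume $u=\tilde u$. Eliminating $\tanh u$ gives
$$\tilde\beta y-\beta\tilde y=(\tilde\beta-\beta)\tilde u,\qquad y\in V_{l-1},\quad 0\ne\tilde y\in V_{m-1},\quad 0\ne\tilde u\in V_m.\tag{2}$$
If there is such a pair with $l>m$, choose one with $l$ minimal. Then no class meets two levels below $l$, so $V_0+\dots+V_{l-1}$ is a direct sum. The $V_{m-1}$-component of (2) gives $\tilde y=0$, which is false.

Hence each class lies in one level, and the sum of all $V_l$ is direct. Now (2) gives $\beta=\tilde\beta$, and so $y=\tilde y$. Neurons of one level of one cascade belong to a coordinate system and are therefore inequivalent. The last claim follows by comparing coefficients in $y=\tilde y$. ∎

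## 8. APPENDIX: PROOF OF LEMMA 4.2

Let $\sigma=\sigma_\beta$ be the activation of $u$, and put $y=\sigma(u)$ and $t=\tanh u$. Then
$$\sigma'(u)=1+\beta-\beta t^2,\qquad \frac{dt}{dy}=f(t),\qquad f(T):=\frac{1-T^2}{1+\beta-\beta T^2}.$$
We first prove the variant of Rosenlicht's observation that we need. Let $\mathcal K$ denote the quotient field of the real analytic functions on a ball, and let $T$ be an indeterminate. Vector fields act on $\mathcal K(T)$ through the coefficients.

**Lemma 8.1.** *Let $D$ be a vector field with coefficients in $\mathcal K$. If $r\in\mathcal K(T)$ satisfies $Dr+f(T)\,\partial_Tr=0$, then $r$ does not depend on $T$.*

*Proof.* Suppose it does. Choose a point at which all coefficients are analytic and $r$ specializes to a nonconstant rational function. Let $r_\varepsilon$ be the specialization at time $\varepsilon$ along the integral curve of $D$ through this point. The function $\theta=\tanh\circ\,\sigma^{-1}$ satisfies $\theta'=f(\theta)$. So
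$$r_\varepsilon(\theta(\xi+\varepsilon))=r_0(\theta(\xi))$$
for $\xi$ in some interval and small $\varepsilon>0$. For fixed $\varepsilon$ this is a nontrivial algebraic relation between the hyperbolic tangents of the inequivalent neurons $\sigma^{-1}(\xi)$ and $\sigma^{-1}(\xi+\varepsilon)$. It contradicts Lemma 4.1(i) with $N=1$. ∎

*The functional equation.* Assume $\mathcal I\neq\emptyset$, and denote the outputs of the other cascade by $s'_j$. Let $w$ consist of $s^0,\dots,s^{l-1}$ and the components of $u^l$ other than $u$. Then $(y,w)$ is a global analytic coordinate system.

Let $K$ be the field generated over $\mathbb R$ by $x$ and by the hyperbolic tangents of all neurons of both cascades except $u$. By Lemma 4.1, $t$ is transcendental over $K$. No input contains $u$. Induction over the levels therefore shows that $K$ contains all other neurons and is stable under the $\partial/\partial x_j$. In particular $y$, $w$ and all $s'_j$ have components in $K$, and $K$ is stable under differentiation in the coordinates $(y,w)$.

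Apart from the $s_i$ with $i\in\mathcal I$, every output of the cascade of $u$ depends on $y$ alone or on $w$ alone. Let $\mathcal J$ be the set of $j$ for which $s_j'$ has neither of these forms, and put
$$\mathcal Z=\{s_i:i\in\mathcal I\}\cup\{s'_j:j\in\mathcal J\}.$$
For $z\in\mathcal Z$ let $a_z$ be the logarithm of the density of $z(X)$, defined where that density is positive. Let $\mathcal O$ be the open set where the density of $X$ is positive. It is a product set in the output coordinates of either cascade.

The Jacobian determinant of a cascade is a constant divided by the product of the derivatives of its activations. Equating the two expressions for the density of $X$ thus gives, on $\mathcal O$,
$$\sum_{i\in\mathcal I}a_{s_i}(s_i)-\sum_{j\in\mathcal J}a_{s'_j}(s'_j)=\log J+F_1(w)+F_2(y).\tag{3}$$
Here $J\in K$ is positive and analytic, and $F_1,F_2$ are continuous.

Fix a constant direction $v$ in $w$-space with $\partial_vz\not\equiv0$ for all $z\in\mathcal Z$. This excludes only finitely many proper subspaces. Also $\partial_yz\not\equiv0$ for all $z\in\mathcal Z$.

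Any two members of $\mathcal Z$ have differentials that are linearly independent over $K(t)$. Within one cascade this is clear. Between the cascades, note that $\partial_vz/\partial_yz$ lies in $K$ for $z=s_j'$, whereas for $z=s_i$ it is a nonzero constant multiple of $\sigma'(u)\notin K$.

*Step 1: each $a_z$ satisfies a linear differential equation over $K(t)$.* Call an expression $\sum_{r\le m}e_r\,a_z^{(r)}(z)$ with $e_r\in K(t)$ and $e_m\neq0$ a $z$-term of order $m$. Derivatives are taken in the sense of distributions. Let $D$ be a vector field with coefficients in $K(t)$. If $Dz\neq0$, then $D$ raises the order by one. If $Dz=0$ and $e_m=1$, then $D$ lowers the order or removes the term.

Apply $\partial_y\partial_v$ to (3). We obtain one $z$-term of order two for each $z\in\mathcal Z$, and their sum lies in $K$. Fix $z_0\in\mathcal Z$. For $z\ne z_0$ choose $D$ with $Dz=0\neq Dz_0$. Alternately divide the equation by the leading coefficient of the $z$-term and apply $D$. This removes the $z$-term and keeps a $z_0$-term.

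Do this for each $z\neq z_0$ in turn. If the right side is then nonzero, divide by it and apply $\partial_y$. After normalization we arrive at
$$a_{z_0}^{(m)}(z_0)+\sum_{r<m}e_r\,a_{z_0}^{(r)}(z_0)=0,\qquad e_r\in K(t).\tag{4}$$
Only finitely many denominators have been used. So there is an analytic function $\Delta\not\equiv0$ on $\mathbb R^N$ such that all equations (4) hold, with analytic coefficients, on $\Omega=\mathcal O\cap\{\Delta\neq0\}$.

Locally on $\Omega$, average (4) against a test function of the other output coordinates. This gives a monic ordinary differential equation with analytic coefficients. Hence each $a_z$ is analytic on $z(\Omega)$.

Let $E_z$ be the set of $c$ for which $\Delta$ vanishes on the whole hypersurface $\{z=c\}$. It is closed and discrete, because $z$ is one of $N$ global analytic coordinates. If $c\notin E_z$ lies in the domain of $a_z$, then $\mathcal O\cap\{z=c\}$ is a nonempty open part of that hypersurface and so meets $\Omega$. Thus $z(\Omega)$ contains the domain of $a_z$ except for points of $E_z$.

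In Steps 2 to 4 we work on an arbitrary ball in $\Omega$.

*Step 2: for $z=s_j'$ there is such an equation over $K$.* Take a relation (4) for $z$ of minimal order on the ball. The vector field $D=\partial_y-(\partial_yz/\partial_vz)\,\partial_v$ has coefficients in $K$, and $Dz=0$, $Dt=f(t)$. Applying it to the relation gives $De_r=0$, by minimality. Since $t$ is transcendental over $K$, we may replace $t$ by $T$ in these identities. Lemma 8.1 gives $e_r\in K$.

Let $\mathcal M$ be the $K$-span of $1$ and of all functions $a^{(r)}_{s'_j}(s'_j)$ with $j\in\mathcal J$, $r\ge0$. It is stable under $\partial_y$ and $\partial_v$. Differentiating the relations just found shows that it has finite dimension.

*Step 3: if $\sum_km_kt^k=0$ with $m_k\in\mathcal M$, then all $m_k$ vanish.* Let the column $b$ be a $K$-basis of $\mathcal M$, of length $d$, and write $\partial_yb=Cb$ with $C\in K^{d\times d}$. We must show that the space of rows
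$$\mathcal N=\{r\in K(T)^d:\ r(t)\,b=0\}$$
is zero. Put $\delta=\partial_y+f(T)\partial_T$. Differentiating $r(t)b=0$ shows that $\mathcal N$ is stable under $r\mapsto\delta r+rC$.

On a smaller ball choose an invertible analytic matrix $Y$ with $\partial_yY=CY$. Since $\delta(rY)=(\delta r+rC)Y$, the $\mathcal K(T)$-span of $\mathcal NY$ is stable under $\delta$. If $e$ belongs to its reduced echelon basis, then $\delta e$ lies in the span and vanishes at all pivot positions. So $\delta e=0$, and $e$ does not depend on $T$ by Lemma 8.1.

Multiplying by $Y^{-1}$, we see that the $\mathcal K(T)$-span of $\mathcal N$ has a basis free of $T$. Its reduced echelon basis is then free of $T$ as well. This is also the reduced echelon basis of $\mathcal N$, so it lies in $K^d$. As $b$ is linearly independent over $K$, we get $\mathcal N=0$.

*Step 4: the mixed derivative vanishes.* Put $Q=\partial_y\partial_v\sum_{i\in\mathcal I}a_{s_i}(s_i)$. By (3), $Q\in\mathcal M$. In the coordinates $(u,w)$,
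$$\sigma'(u)\,Q=\sum_{i\in\mathcal I}\lambda_i(\partial_v\ell_i)\,a''_{s_i}(s_i).\tag{5}$$
The right side is annihilated by the constant coefficient operator
$$\mathcal L=\prod_{i\in\mathcal I}\Big(\partial_u-\frac{\lambda_i}{\partial_v\ell_i}\,\partial_v\Big)$$
of order $p=|\mathcal I|$. For $m\in\mathcal M$ we have $\partial_v(mt^k)=(\partial_vm)t^k$ and
$$\partial_u(mt^k)=(1+\beta-\beta t^2)\,t^k\,\partial_ym+k(1-t^2)\,t^{k-1}m .$$
Hence $\mathcal L(\sigma'(u)Q)$ is a polynomial in $t$ with coefficients in $\mathcal M$, and the coefficient of $t^{2p+2}$ is $(-\beta)^{p+1}\partial_y^pQ$. By Step 3, $\partial_y^pQ=0$.

Suppose $Q\not\equiv0$. Then locally $Q=\sum_{k\le q}c_k(w)y^k$ with analytic $c_k$ and $c_q\not\equiv0$. The function
$$G=\sum_{k\le q}c_k(w)\,\sigma'(u)\,\sigma(u)^k$$
is meromorphic in $u\in\mathbb C$, and $\mathcal LG=0$ holds for all $u$ by continuation. At $u=\mathrm i\pi/2$ the activation has a simple pole. Where $c_q(w)\neq0$, the function $\partial_u^pG$ therefore has a pole of order $q+p+2$, while all other terms of $\mathcal LG$ have poles of lower order. This is a contradiction.

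So (5) vanishes on $\Omega$. The $s_i$ belong to a coordinate system and all coefficients in (5) are nonzero. Thus, off $E_{s_i}$, each $a_{s_i}$ is locally a polynomial of degree at most two.

*Step 5: the polynomial pieces agree.* Let $z=s_i$ with $i\in\mathcal I$, and let $c\in E_z$ lie in the domain of $a_z$. Let $a^-$ and $a^+$ be the polynomials representing $a_z$ on the two sides of $c$. Put $\Gamma=\{z=c\}$. At most one other member $z'$ of $\mathcal Z$ is constant on $\Gamma$, since two outputs of one cascade have independent differentials everywhere.

Choose $(y_0,w_0)\in\Gamma\cap\mathcal O$ such that every member of $\mathcal Z$ that is not constant on $\Gamma$ avoids its exceptional set there. This excludes only a null subset of $\Gamma$. Near this point, (3) shows that $F_1(w)+F_2(y)$ is analytic off $\Gamma$. The points $(y_0+\varepsilon,w_0)$ and $(y_0,w_0+\varepsilon v)$ lie off $\Gamma$. So $F_1$ is analytic at $w_0$ and $F_2$ is analytic at $y_0$.

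If there is no $z'$, then (3) shows that $a_z$ is analytic at $c$, so $a^+=a^-$. Otherwise (3) reads $a_z(z)+F=a_{z'}(z')$, with $F$ analytic near the point. Each of the two identities
$$d\big(a^\pm(z)+F\big)\wedge dz'=0$$
holds on one side of $\Gamma$, and hence on a full neighbourhood. Subtracting them gives $(a^+-a^-)'(z)\,dz\wedge dz'=0$. Since $dz\wedge dz'\not\equiv0$, the difference $a^+-a^-$ is constant. It is zero because $a_z$ is continuous.

Thus $a_z$ is a single polynomial of degree at most two on each interval of its domain. A continuous density tends to zero at a finite endpoint of such an interval, which the exponential of a polynomial does not. So the domain is $\mathbb R$, and $z(X)$ is Gaussian.

Finally, $a''_{s_i}=-1/\operatorname{Var}s_i(X)$, and the vanishing of (5) becomes
$$\partial_v\sum_{i\in\mathcal I}\lambda_i\ell_i/\operatorname{Var}s_i(X)=0 .$$
This holds for a dense set of directions $v$, so the sum is constant. ∎
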